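\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dG}{\delta_{\mathrm G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\begin{document}

\title{The Critical Quantization Rate for Last-Iterate Privacy in Federated Learning: A Converse for All Codebooks and a Matching Ramp Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated learning (FL) quantizes a noisy model in every round, and quantization is usually regarded as harmless or helpful to differential privacy (DP). This paper determines how many bits are needed for privacy to survive unlimited training when only the final model is released. We study full-batch noisy gradient descent in dimension $d$ on $L$-smooth, $\mu$-strongly convex losses, with learning rate at most $2/(L+\mu)$. The quantization error is asymptotically negligible against the DP noise, and the quantizer range is between $\ln d$ and $d^{o(1)}$ noise deviations. As $d\to\infty$, the critical rate for a worst-case guarantee independent of the dimension and of the number of rounds is, to leading order,
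\[
\frac12\Big(\frac{L-\mu}{L+\mu}\Big)^{2}\log_2 d\quad\text{bits per parameter.}
\]
Below this rate, every quantizer, whether scalar or vector, randomized or stateful, admits losses for which the final model asymptotically attains the full composition bound over any fixed number of rounds. Above it, an explicit deterministic quantizer keeps the privacy loss bounded for all horizons. The converse rests on a new geometric fact: a distribution on few points lies almost entirely on an approximate Lipschitz graph in a random direction, with a slope determined by the rate.
\end{abstract}

\section{Introduction}

Federated learning (FL) over wireless links perturbs models to obtain differential privacy (DP) and quantizes them to fit the channel. Zhao \textit{et al.}~\cite{zhao} recently combined the two operations for personalized FL. Their scheme adds Gaussian noise, rounds to a fixed grid in every round, and credits the rounding with part of the privacy protection. It avoids dithering because synchronized random seeds are hard to maintain.

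One challenge in such a system is that privacy is accounted for by composition, so each client may take part in only a limited number of rounds. Against an adversary who sees only the final model, this limit can be lifted in exact arithmetic. For the smooth, strongly convex losses assumed in~\cite{zhao}, training forgets old rounds and the privacy loss stays bounded~\cite{fmtt,cys,at,bsa}. This is known as privacy amplification by iteration.

A second challenge is that a quantizer inside the training loop is not covered by the post-processing property of DP. It preserves the composition bound, but it may interfere with forgetting. One can treat its error as a worst-case perturbation, at a cost of about $\frac12\log_2 d$ bits per parameter in dimension $d$. Accuracy alone needs far fewer. The designer therefore has to know whether a good codebook can close this gap.

This paper gives the answer to leading order. Let $\rho=(L-\mu)/(L+\mu)$ for $L$-smooth, $\mu$-strongly convex losses. All results concern the model of Section~III, and our contributions are the following.
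\begin{itemize}
\item We prove a converse for all quantizers whose error vanishes relative to the DP noise and whose range is at least $\ln d$ noise deviations. If the rate is below $\frac{\rho^2}{2}\log_2 d$ by a constant factor, the worst-case privacy curve of the final model over any fixed horizon converges to the composition curve as $d\to\infty$ (Theorem~\ref{thm:conv}).
\item We construct a deterministic \emph{ramp quantizer} that spends high precision on only slightly more than a fraction $\rho^2$ of the parameters. It has a nonasymptotic privacy bound that holds for every horizon (Theorem~\ref{thm:ach}).
\item The two bounds meet when the range is at most $d^{o(1)}$ noise deviations. The critical rate is $\frac{\rho^2}{2}\log_2 d$ for every fixed learning rate up to $2/(L+\mu)$ (Theorem~\ref{thm:rate}).
\item The converse extends to secret shared randomness, provided that its bits are counted together with the transmitted bits (Corollary~\ref{cor:seed}).
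\end{itemize}

Section~II discusses earlier work and Section~III sets up the model. Section~IV presents the converse, Section~V treats convergence, and Section~VI develops the optimal quantizer. Section~VII evaluates the critical rate and lists limitations, and Section~VIII concludes. Proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\mathrm F}$ the Frobenius norm, and $\rms{X}=(\E\|X\|^2)^{1/2}$. The symbol $\circ$ denotes the element-wise product, $\Phi$ the standard normal distribution function, and $\KL$ the relative entropy in nats.

\section{Related Work}

\subsection{Quantization and Privacy}
Quantization error has been used as privacy noise through dithered lattices~\cite{lang}, subtractive dithering~\cite{hg}, and randomized quantization levels~\cite{youn}. Deterministic rounding after Gaussian noise is studied in~\cite{zhao,rounding}, and a dithered Gaussian mechanism in~\cite{kp}. These analyses concern released messages and their composition.

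Finite precision can also harm privacy. Mironov~\cite{mironov} attacked floating-point noise samplers. Leakage through numerical state carried between steps is examined in~\cite{memory}, and accounting for integer feedback with hidden rounding in~\cite{yang}. In our setting the noise is ideal and the composition bound remains valid. The guarantee at stake is the stronger one for the final model.

\subsection{Privacy of the Last Iterate}
Feldman \textit{et al.}~\cite{fmtt} introduced amplification by iteration. Bounds that converge in the number of rounds followed in~\cite{cys,at}, and Bok \textit{et al.}~\cite{bsa} found the exact curve for strongly convex losses. Chien and Li~\cite{chien} and Bravo \textit{et al.}~\cite{bravo} extended the upper bounds to update maps that have only a modulus of continuity. Annamalai~\cite{annamalai} constructed a nonconvex loss whose last iterate reveals as much as the trajectory. That result is the closest in spirit to our converse, whose losses are smooth and strongly convex.

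To our knowledge, the literature has no characterization of the rate at which quantization preserves amplification by iteration.

\subsection{Mathematical Tools}
Lemma~\ref{lem:graph} is inspired by the covering of null sets by Lipschitz graphs~\cite{acp}. Its proof uses the spectral estimate behind Markov type~\cite{ball}, Talagrand's inequality~\cite{tal}, and the measurement of dimension by Gaussian smoothing~\cite{wv}. The hard losses come from the extension theorem of Wells~\cite{wells}, in the form given in~\cite{alm}. The ramp quantizer reflects R\'enyi's observation that a discrete--continuous mixture has fractional information dimension~\cite{renyi}.

\section{System Model and Problem Statement}

\subsection{FL Model}
A server and $N$ clients minimize the average $F$ of the local losses over $\R^d$. In each round, every client takes a full gradient step from the global model $\omega_t$ and adds Gaussian noise. The server averages the results, quantizes the average, and broadcasts it. Starting from $\omega_0=0$,
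\begin{equation}\label{eq:model}
y_t=\omega_t-\eta\nabla F(\omega_t)+z_t,\qquad \omega_{t+1}=Q_t(\sat(y_t)).
\end{equation}
The averaged noises $z_t\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sat$ projects onto the range $[-B,B]^d$. Compared with~\cite{zhao}, we omit norm clipping, uplink quantization, and channel errors, in order to isolate one quantizer in the loop.

\begin{assumption}\label{as}
The constants $0<\mu<L$ and $0<\eta\le 2/(L+\mu)$ do not depend on $d$. The loss $F$ is $\mu$-strongly convex and $L$-smooth.
\end{assumption}

We write
\[
\rho=\frac{L-\mu}{L+\mu},\qquad \alpha=\frac{\eta(L+\mu)}{2}\in(0,1].
\]
The admissible losses are exactly the functions $F(w)=\frac{L+\mu}{2}\big(\frac12\|w\|^2-H(w)\big)$ with $\rho$-Lipschitz $\nabla H$. Their update map is
\begin{equation}\label{eq:G}
G(w)=w-\eta\nabla F(w)=(1-\alpha)w+\alpha\nabla H(w),
\end{equation}
which is $(1-\eta\mu)$-Lipschitz.

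\subsection{Quantization Model}
\begin{definition}[$(R,\tau)$-quantizer]\label{def:q}
An $(R,\tau)$-quantizer consists of a codebook $\C\subset\R^d$ with $|\C|\le2^{Rd}$ and, for each $t$, a conditional law of $\omega_{t+1}\in\C$ given its inputs so far and its earlier outputs. For every such history,
\[
\E\big[\|\omega_{t+1}-\sat(y_t)\|^2\,\big|\,\text{history}\big]\le\tau^2\sigma^2d .
\]
\end{definition}
Thus $R$ is the number of bits per parameter, and $\tau$ is the ratio of quantization error to DP noise. The definition allows arbitrary vector codebooks, randomization, and memory, such as error feedback. The quantizer is chosen before the loss.

\subsection{Threat Model and Problem Statement}
The server and the clients are trusted, and the adversary observes only $\omega_T$. This is the setting of attacks on a deployed model. It also covers models personalized from $\omega_T$ using other clients' data.

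Two admissible losses are \emph{adjacent} if $\eta\|\nabla F(w)-\nabla F'(w)\|\le s$ for all $w$. The sensitivity $s$ measures the influence of one record. The worst-case privacy curve is
\[
\delta_T(\epsilon)=\sup_{F,F',\,O}\big\{\Pr\nolimits_F[\omega_T\in O]-e^{\epsilon}\Pr\nolimits_{F'}[\omega_T\in O]\big\},
\]
where $\epsilon\ge0$ and the supremum is over adjacent losses and events $O$. The final model is $(\epsilon,\delta)$-DP for this class if and only if $\delta_T(\epsilon)\le\delta$. Let
\[
\dG(\epsilon;\beta)=\Phi\Big(\frac\beta2-\frac\epsilon\beta\Big)-e^\epsilon\,\Phi\Big(-\frac\beta2-\frac\epsilon\beta\Big),\quad \dG(\epsilon;0)=0 .
\]
An adaptive composition of $n$ Gaussian mechanisms with sensitivity $s$ and noise $\sigma$ is $(\epsilon,\dG(\epsilon;s\sqrt n/\sigma))$-DP~\cite{drs}. Hence every quantizer satisfies
\begin{equation}\label{eq:comp}
\delta_T(\epsilon)\le\dG(\epsilon;s\sqrt T/\sigma).
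\end{equation}
Without quantization, $T$ can be replaced by $2/(\eta\mu)$ for all horizons~\cite{bsa}. We seek the smallest rate at which a quantizer retains a guarantee that is likewise independent of $T$ and $d$.

\section{Privacy Analysis of Arbitrary Quantizers}

This section shows that below the critical rate, \eqref{eq:comp} cannot be improved.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as}, fix $\theta\in[0,\rho^2)$, $0<\chi<\frac14(1-\theta/\rho^2)$, $\beta>0$, and $\epsilon\ge0$. For each $d$, consider any $(R,\tau)$-quantizer, range $B$, and horizon $T$ with
\[
R\le\tfrac\theta2\log_2d,\quad B\ge\sigma\ln d,\quad 1\le T\le\min\{d^{\chi},\tau^{-1/2}\},
\]
where $\tau\to0$ as $d\to\infty$. If $s=\beta\sigma/\sqrt T$, then
\[
\lim_{d\to\infty}\delta_T(\epsilon)=\dG(\epsilon;\beta).
\]
The adjacent losses that approach this limit differ by a linear function.
\end{theorem}
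\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

The idea is that training evaluates the gradient only at codewords. We find a strongly convex loss that appears, on the codewords actually visited, to have no curvature in a direction $v$. The component $\ip{v}{\omega_t}$ then accumulates the influence of a record without decay.

Three lemmas make this precise. The first says that a set must be large if its points can be exchanged along nearly random directions. Let $\gamma=\mathcal N(0,I/d)$.

\begin{lemma}\label{lem:ent}
Let $\C\subset\R^d$ be finite and $\rho_1\in(0,1]$. Let $(X,X',V)\in\C\times\C\times\R^d$ have the same law as $(X',X,-V)$. Suppose that $\E\,\KL(P_{V|X}\|\gamma)\le k$ and
\[
\E\ip{V}{X'-X}\ge\rho_1\rms{X'-X}>0 .
\]
Then, for every integer $n\ge1$ with $2^n\le d/(1+k)$,
\[
\log_2|\C|\ge\frac d2\big(\rho_1^2\,n-90\,n^{2/3}\big).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:ent}. \end{proof}

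The hypothesis involves jumps at a single scale. Iterating them forces entropy at about $\frac12\log_2d$ dyadic length scales, with about $\rho_1^2d$ bits at each. A smaller codebook must therefore be nearly free of such jumps.

\begin{lemma}\label{lem:graph}
Fix $0\le\theta<\rho^2$ and $0<\chi_0<1-\theta/\rho^2$. The following holds for all large $d$. For every probability measure $\nu$ on a set $\C\subset\R^d$ with $|\C|\le d^{\theta d/2}+1$, there are sets $S_v\subset\C$, depending measurably on the unit vector $v$, such that
\begin{enumerate}
\item $|\ip{v}{c-c'}|\le\rho\|c-c'\|$ for all $c,c'\in S_v$ with $1/d<\|c-c'\|\le d$;
\item $\E\,\nu(\C\setminus S_v)\le\exp(-d^{\chi_0})$ when $v$ is uniformly distributed on the sphere.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:graph}. \end{proof}

On such a set, the projection onto $v$ can be imitated by an admissible $\nabla H$.

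\begin{lemma}\label{lem:ext}
Let $v$ be a unit vector, $e\ge0$, and $S\subset\R^d$ a finite set with $\ip{v}{c-c'}^2\le\rho^2\|c-c'\|^2+e^2$ for all $c,c'\in S$. Then there is $H:\R^d\to\R$ with $\rho$-Lipschitz gradient such that $\|\nabla H(c)-\ip vc v\|\le e$ on $S$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:ext}. \end{proof}

\section{Convergence Analysis}

The loss of privacy in Theorem~\ref{thm:conv} leaves no trace in the usual convergence bound.

\begin{proposition}\label{prop:acc}
Under Assumption~\ref{as}, let the minimizer $\omega^*$ of $F$ lie in $[-B,B]^d$. Every $(R,\tau)$-quantizer satisfies
\[
\rms{\omega_T-\omega^*}\le(1-\eta\mu)^T\|\omega^*\|+\sigma\sqrt d\,\Big(\frac1{\sqrt{\eta\mu}}+\frac{\tau}{\eta\mu}\Big).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:acc}. \end{proof}

The quantization term is negligible as soon as $\tau\to0$. When $B/\sigma=d^{o(1)}$, a uniform quantizer achieves this with $o(\log d)$ bits per parameter. Choosing the rate by accuracy alone thus places a large model in the regime of Theorem~\ref{thm:conv}.

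\section{Optimal Quantizer Configuration}

\subsection{The Ramp Quantizer}
Fix $\theta\in(\rho^2,1]$ and put $\theta_1=(\rho^2+\theta)/2$. Let $\Delta=\tau\sigma$, with $B/\Delta$ an integer. Define a continuous staircase $g$ on each cell $[j\Delta,(j+1)\Delta]\subset[-B,B]$ by
\begin{equation}\label{eq:g}
g(y)=(j+\tfrac12)\Delta+\Big[\frac{y-(j+\frac12)\Delta}{\theta_1}\Big]_{\Delta/2},
\end{equation}
where $[x]_K$ denotes $x$ clipped to $[-K,K]$. Outside the range, set $g(y)=g(\sat(y))$.

The function $g$ rises with slope $1/\theta_1$ on the middle fraction $\theta_1$ of each cell, which we call the ramp. Elsewhere it equals the nearest grid point. Algorithm~\ref{alg} stores high precision only for coordinates on a ramp. It uses $O(d)$ arithmetic operations and no randomness.

\begin{algorithm}[t]
\caption{Ramp Quantizer}\label{alg}
\begin{algorithmic}[1]
\Require $y\in[-B,B]^d$, $\Delta$, $\theta$, an integer $M\ge1$.
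\State Compute $g(y_i)$ by \eqref{eq:g} for $i=1,\dots,d$.
\State Mark the coordinates with $g(y_i)\notin\Delta\mathbb Z$. If there are more than $\lfloor\theta d\rfloor$, keep only the first $\lfloor\theta d\rfloor$ marks.
\State Round each marked $g(y_i)$ to the nearest point of $(\Delta/M)\mathbb Z$, and all others to the nearest point of $\Delta\mathbb Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Budget}
The staircase expands small differences by about $1/\sqrt{\theta_1}$ in mean square. We show that, up to $O(\tau)$, only the nonlinear term of \eqref{eq:G} is affected by this expansion, because the DP noise averages it out of the linear term. The resulting contraction factor is close to
\[
\lambda_0=1-\alpha+\alpha\rho/\sqrt{\theta_1}<1 .
\]

\begin{theorem}\label{thm:ach}
Under Assumption~\ref{as}, let $\lambda=(1+\lambda_0)/2$ and
\[
0<\tau\le\min\big\{(1-\lambda_0)\theta_1^2/3,\ (\theta-\rho^2)/4\big\}.
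\]
Then Algorithm~\ref{alg} is an $(R,\tau)$-quantizer with
\begin{equation}\label{eq:R}
R\le\theta\log_2M+\log_2\Big(\frac{2B}{\tau\sigma}+1\Big)+1 .
\end{equation}
For all $d$, $T$, $s$, $\epsilon$, and every integer $t_0\ge0$,
\begin{multline}\label{eq:ach}
\delta_T(\epsilon)\le\dG\Big(\epsilon;\frac{s\sqrt{t_0}}{\sigma}\Big)+\frac{\lambda^{t_0}}{1-\lambda}\cdot\frac s\sigma\\
+\frac{\tau\sqrt d}{1-\lambda}\Big(\frac1M+e^{-d(\theta-\rho^2)^2/8}\Big).
\end{multline}
\end{theorem}
\begin{proof} See Appendix~\ref{app:ach}. \end{proof}

The bound does not depend on $T$. For $s\le\sigma$, the second term falls below a target $\delta$ at $t_0=O(\log(1/\delta))$, so only that many rounds need to be charged. The last term requires $M$ of order $\sqrt d$, which costs $\frac\theta2\log_2d$ bits in \eqref{eq:R}.

\subsection{The Critical Rate}
\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as}, let $\ln d\le B/\sigma\le d^{o(1)}$, and fix $\epsilon\ge0$ and $\delta\in(0,1)$.
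\begin{enumerate}
\item Suppose a sequence of $(R,\tau)$-quantizers has $\tau\to0$ and $\limsup R/\log_2d<\rho^2/2$. Then, for every fixed $s/\sigma>0$, there is a $T$ independent of $d$ such that $\delta_T(\epsilon)>\delta$ for all large $d$.
\item For every $r>\rho^2/2$, there are deterministic memoryless quantizers with $\tau\to0$, and a fixed $s/\sigma>0$, such that $R\le r\log_2d$ and $\sup_T\delta_T(\epsilon)\le\delta$ for all large $d$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:rate}. \end{proof}

\subsection{Shared Seeds}
An ideal secret subtractive dither makes the quantization error independent of the input. Conditioned on these errors, \eqref{eq:model} is a contractive noisy iteration in the sense of~\cite{fmtt}, so few transmitted bits suffice. Such a dither consumes unlimited shared randomness. A short seed does not replace it.

\begin{corollary}\label{cor:seed}
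Suppose that $\omega_{t+1}$ is determined by $t$, a message of $Rd$ bits, and a shared string of $b$ bits, which may be secret and renewed in every round. Suppose also that the error bound of Definition~\ref{def:q} holds. Then Theorem~\ref{thm:conv} remains true with $R+b/d$ in place of $R$.
\end{corollary}
\begin{proof}
The first $T$ outputs lie in a fixed set of at most $T2^{Rd+b}$ points. Since $T\le d$, the factor $T$ is absorbed by an arbitrarily small increase of $\theta$.
\end{proof}

\section{Numerical Values and Discussion}

Table~\ref{tab} evaluates the coefficient $\rho^2/2$ for the empirical constants reported in~\cite{zhao}. These are values of the formula, and no training experiments were run. The perturbation argument has coefficient $1/2$, so the ramp quantizer reduces the leading term by a factor between $2$ and $3.5$ for these constants.

\begin{table}[t]
\centering
\caption{Coefficient of $\log_2 d$ in the critical rate}\label{tab}
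\begin{tabular}{l|c|c|c}
\hline
Task in \cite{zhao} & $L$ & $\mu$ & $\rho^2/2$\\
\hline
MLR, MNIST & 0.43 & 0.13 & 0.143\\
CNN, CIFAR10 & 0.33 & 0.09 & 0.163\\
DNN, MNIST & 1.32 & 0.27 & 0.218\\
CNN, FMNIST & 0.29 & 0.05 & 0.249\\
\hline
\end{tabular}
\end{table}

The results have three limitations.
\begin{itemize}
\item The threshold is asymptotic. The lower-order term in Lemma~\ref{lem:ent} is too large to give a useful bound at present model sizes.
\item The hard loss is tailored to the quantizer and is not known to be efficiently computable. The converse excludes guarantees for the whole class in Assumption~\ref{as}. It does not exclude guarantees for narrower classes or against computationally bounded adversaries.
\item We do not determine the critical rate when $\tau$ stays bounded away from zero, or for minibatch gradients.
\end{itemize}

\section{Conclusion}
For smooth, strongly convex losses and quantizers of negligible distortion, last-iterate privacy over unlimited rounds has a critical rate of $\frac12\big(\frac{L-\mu}{L+\mu}\big)^2\log_2d$ bits per parameter, to leading order. Below it, no choice of codebook, randomization, or memory improves on composition in the worst case over a fixed horizon. Above it, a deterministic mixed-precision quantizer restores a bounded privacy loss without any shared seed.

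\begin{thebibliography}{99}
\bibitem{zhao} X.~Zhao \emph{et al.}, ``Enhancing convergence, privacy and fairness for wireless personalized federated learning: Quantization-assisted min-max fair scheduling,'' arXiv:2506.02422, 2025.
\bibitem{fmtt} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' in \emph{Proc. FOCS}, 2018.
\bibitem{cys} R.~Chourasia, J.~Ye, and R.~Shokri, ``Differential privacy dynamics of Langevin diffusion and noisy gradient descent,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{at} J.~M. Altschuler and K.~Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{bsa} J.~Bok, W.~Su, and J.~M. Altschuler, ``Shifted interpolation for differential privacy,'' arXiv:2403.00278, 2024.
\bibitem{lang} N.~Lang \emph{et al.}, ``Joint privacy enhancement and quantization in federated learning,'' \emph{IEEE Trans. Signal Process.}, vol.~71, pp. 295--310, 2023.
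\bibitem{hg} B.~Has{\i}rc{\i}o\u{g}lu and D.~G\"und\"uz, ``Communication efficient private federated learning using dithering,'' arXiv:2309.07809, 2023.
\bibitem{youn} Y.~Youn \emph{et al.}, ``Randomized quantization is all you need for differential privacy in federated learning,'' arXiv:2306.11913, 2023.
\bibitem{rounding} ``Rounding suffices: Gaussian noise discretization and sampling for private federated learning,'' arXiv:2612.45655.
\bibitem{kp} N.~P. Kalinin and R.~Pagh, ``Dithered Gaussian mechanism for randomness-efficient differential privacy,'' arXiv:2607.06320, 2026.
\bibitem{mironov} I.~Mironov, ``On significance of the least significant bits for differential privacy,'' in \emph{Proc. ACM CCS}, 2012.
\bibitem{memory} ``Privacy has memory: Cross-step numerical state leakage in mixed-precision differentially private training,'' arXiv:2612.32043, 2026.
\bibitem{yang} G.~Yang, S.~Wen, S.~Yu, and J.~Yuan, ``How much dependence must a privacy accountant retain? Integer feedback with hidden rounding,'' arXiv:2610.26442, 2026.
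\bibitem{chien} E.~Chien and P.~Li, ``Convergent privacy loss of noisy-SGD without convexity and smoothness,'' arXiv:2410.01068, 2024.
\bibitem{bravo} M.~Bravo, J.~P. Flores-Mella, and C.~Guzm\'an, ``Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity,'' arXiv:2501.04134, 2025.
\bibitem{annamalai} M.~S. M.~S. Annamalai, ``It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss,'' in \emph{Proc. AISec}, 2024.
\bibitem{acp} G.~Alberti, M.~Cs\"ornyei, and D.~Preiss, ``Structure of null sets in the plane and applications,'' in \emph{Proc. European Congress of Mathematics}, 2005.
\bibitem{ball} K.~Ball, ``Markov chains, Riesz transforms and Lipschitz maps,'' \emph{Geom. Funct. Anal.}, vol.~2, pp. 137--172, 1992.
\bibitem{tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp. 587--600, 1996.
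\bibitem{wv} Y.~Wu and S.~Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{wells} J.~C. Wells, ``Differentiable functions on Banach spaces with Lipschitz derivatives,'' \emph{J. Differential Geom.}, vol.~8, pp. 135--152, 1973.
\bibitem{alm} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' arXiv:1706.02235, 2017.
\bibitem{renyi} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp. 193--215, 1959.
\bibitem{drs} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol.~84, no.~1, pp. 3--37, 2022.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:ent}}\label{app:ent}
Rescale $\C$ so that $\rms{X'-X}=1$, and put $\kappa=\sqrt{2k/d}$. Let $X_0$ have the law of $X$. Given the past, draw $(X_j,V_j)$ from the law of $(X',V)$ given $X=X_{j-1}$. By the assumed symmetry, this chain is stationary, and its law is unchanged by reversing time and negating all $V_j$. Write
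\[
D_m=X_m-X_0,\qquad W_m=V_1+\dots+V_m .
\]

\textit{Step 1: Displacement and drift.} The transition operator $P$ of $(X_j)$ is self-adjoint, with spectrum in $[-1,1]$. Let $\iota(x)=x$ and $q(m)=\E\|D_m\|^2/m$. Taking inner products in $L^2$ of the stationary law,
\[
\E\|D_m\|^2=2\ip{\iota}{(I-P^m)\iota}\le m,
\]
because $1-x^m\le m(1-x)$ on $[-1,1]$. Moreover, $(I-P^m)^2=2(I-P^m)-(I-P^{2m})$. Together with time reversal, this gives
\begin{equation}\label{eq:drift}
\rms{\E[D_m|X_m]}^2=\ip{\iota}{(I-P^m)^2\iota}=m\,\varepsilon_m,
\end{equation}
where $\varepsilon_m=q(m)-q(2m)\ge0$. By telescoping, the sum of $\varepsilon_m$ over $m=1,2,4,\dots$ is at most $1$.

\textit{Step 2: Gaussian approximation.} By the chain rule and convexity, the law of $(V_1,\dots,V_m)$ given $X_0$ has mean relative entropy at most $mk$ with respect to $\gamma^{\otimes m}$. Talagrand's inequality~\cite{tal} states that the squared quadratic Wasserstein distance from a law $\pi$ to $\mathcal N(0,rI)$ is at most $2r\,\KL(\pi\|\mathcal N(0,rI))$. Apply it to the law of $W_m$ given $X_0$. We obtain $W^*\sim\mathcal N(0,\frac mdI)$, independent of $X_0$, with
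\begin{equation}\label{eq:W}
\rms{W_m-W^*}\le m\kappa .
\end{equation}
In particular, $\rms{\E[W_m|X_0]}\le m\kappa$. By time reversal, $\rms{\E[W_m|X_m]}\le m\kappa$ as well.

Now split $D_m=(X_{j-1}-X_0)+(X_j-X_{j-1})+(X_m-X_j)$. The middle part contributes at least $\rho_1$ to $\E\ip{V_j}{D_m}$. In the two outer parts, the Markov property lets us replace $V_j$ by $\E[V_j|X_{j-1}]$ and $\E[V_j|X_j]$, respectively. Each outer part therefore contributes at least $-\kappa\sqrt m$. Summing over $j$ and using \eqref{eq:W},
\begin{equation}\label{eq:corr}
\E\ip{W^*}{D_m}\ge m(\rho_1-3\kappa\sqrt m).
\end{equation}

Put $Z=W^*/\rho_1-D_m$ and $r_m=m/(\rho_1^2d)$. Then \eqref{eq:drift}--\eqref{eq:corr} yield
\begin{align}
\E\|Z\|^2&\le d\,r_m\big(1-\rho_1^2+6\kappa\sqrt m\big),\label{eq:Z1}\\
\rms{\E[Z|X_m]}&\le\sqrt{d\,r_m}\,\big(2\kappa\sqrt m+\sqrt{\varepsilon_m}\big).\label{eq:Z2}
\end{align}

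\textit{Step 3: Entropy growth.} Let $\Gamma\sim\mathcal N(0,rI)$ be independent of everything else. Let $e^{-U}$ be the density of $X+\Gamma$, and $h(r)$ its differential entropy. The function $U(y)-\|y\|^2/(2r)$ is concave, being the negative of a log-sum-exp of affine functions. Hence
\[
U(y+Z)\le U(y)+\ip{\nabla U(y)}{Z}+\|Z\|^2/(2r).
\]
Also $\nabla U(X+\Gamma)=\E[\Gamma|X+\Gamma]/r$, so $\E\|\nabla U(X+\Gamma)\|^2\le d/r$.

The vector $X_m+\Gamma+Z=X_0+W^*/\rho_1+\Gamma$ has entropy $h(r+r_m)$. Entropy is at most cross-entropy, so
\begin{align*}
h(r+r_m)&\le\E\,U(X_m+\Gamma+Z)\\
&\le h(r)+\sqrt{d/r}\,\rms{\E[Z|X_m]}+\frac{\E\|Z\|^2}{2r}.
\end{align*}
Fix an integer $J\ge1$ and sum this inequality over $r=ir_m$, $J\le i<2J$. In this range, $\sum1/i\le\min\{1,\ln2+1/J\}$ and $\sum1/\sqrt i\le\sqrt J$. By \eqref{eq:Z1} and \eqref{eq:Z2},
\begin{multline*}
h(2Jr_m)-h(Jr_m)\le\frac d2\Big[(1-\rho_1^2)\ln2+\frac1J\\
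+\sqrt J\big(10\kappa\sqrt m+2\sqrt{\varepsilon_m}\big)\Big].
\end{multline*}

\textit{Step 4: Summation over scales.} The mutual information $\mathcal I(r)=h(r)-\frac d2\ln(2\pi er)$ between $X$ and $X+\Gamma$ lies in $[0,\ln|\C|]$. Since $r_{2m}=2r_m$, the differences $\mathcal I(Jr_m)-\mathcal I(2Jr_m)$ telescope over $m=1,2,\dots,2^{n-1}$. For these $m$ we have $\sum\sqrt{\varepsilon_m}\le\sqrt n$. We also have $\sum\kappa\sqrt m\le4$, because $\kappa^22^n\le2$. Therefore
\[
\ln|\C|\ge\frac d2\Big[n\rho_1^2\ln2-\frac nJ-\sqrt J\,(40+2\sqrt n)\Big].
\]
With $J=\lceil n^{1/3}\rceil$, the subtracted terms total at most $61n^{2/3}$. Dividing by $\ln2$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
Choose $\chi_1\in(\chi_0,1)$ and $\zeta>0$ such that $\rho_1=\rho/(1+\zeta)^2$ satisfies $\rho_1^2(1-\chi_1)>\theta$. Call an ordered pair $(c,c')$ \emph{steep} for $v$ if $1/d<\|c'-c\|\le d$ and $\ip{v}{c'-c}>\rho\|c'-c\|$.

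Give each point $c$ the capacity $\nu(c)$ and process the steep pairs in a fixed order. Assign to each pair a weight $w_v(c,c')$ equal to the smaller remaining capacity of its endpoints, and subtract this weight from both. Let $S_v$ be the set of points with capacity left at the end. Every steep pair has an exhausted endpoint, which proves the first claim. In addition,
\[
\nu(\C\setminus S_v)\le2\sum\nolimits_{c,c'}w_v(c,c').
\]

Divide the lengths in $(1/d,d]$ into $O(\ln d)$ classes of the form $(u,(1+\zeta)u]$. Let $p$ be the expected total weight of one class. It suffices to show that $p<\exp(-d^{\chi_1})$ for all large $d$.

Suppose otherwise. Draw $(c,c',v)$ from this class with density $w_v(c,c')/p$, relative to counting measure on pairs and uniform measure on $v$. With probability $\frac12$, replace it by $(c',c,-v)$. Call the result $(X,X',\hat V)$. Let $V=\varpi\hat V$, where $\varpi$ is independent and distributed as the norm of a sample from $\gamma$.

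The triple $(X,X',V)$ has the symmetry required in Lemma~\ref{lem:ent}. By the capacity constraints, the density of $(X,V)$ with respect to $\nu\otimes\gamma$ is at most $1/p$. Hence $\E\,\KL(P_{V|X}\|\gamma)\le d^{\chi_1}$. Since $\E\varpi\to1$, for large $d$ we have
\[
\E\ip{V}{X'-X}\ge\rho u\,\E\varpi\ge\rho_1\rms{X'-X}.
\]
Lemma~\ref{lem:ent} with $n=\lfloor\log_2(d/(1+d^{\chi_1}))\rfloor$ now gives
\[
\log_2|\C|\ge\big(\rho_1^2(1-\chi_1)-o(1)\big)\tfrac d2\log_2d .
\]
This contradicts the bound on $|\C|$. The threshold on $d$ does not depend on $\C$ or $\nu$.

\subsection{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
We use the following theorem~\cite[Thm.~3.4]{alm}. Let $E$ be a subset of a Hilbert space, and let values $f(x)$ and vectors $f_1(x)$ be given on $E$. Suppose that, for all $x,y\in E$,
\begin{multline*}
f(y)-f(x)-\tfrac12\ip{f_1(x)+f_1(y)}{y-x}\\
\le\tfrac\rho4\|x-y\|^2-\tfrac1{4\rho}\|f_1(x)-f_1(y)\|^2 .
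\end{multline*}
Then some function with $\rho$-Lipschitz gradient has values $f$ and gradients $f_1$ on $E$.

Let $(\mathbf 1_c)_{c\in S}$ be the standard basis of $\R^S$, and lift each $c\in S$ to $\hat c=(c,\frac{e}{\rho}\mathbf 1_c)\in\R^d\times\R^S$. Prescribe $f(\hat c)=\frac12\ip vc^2$ and $f_1(\hat c)=(\ip vcv,0)$. The left-hand side above is then zero. The right-hand side is nonnegative, because $\ip{v}{c-c'}^2\le\rho^2\|\hat c-\hat c'\|^2$.

Let $\hat H$ be the extension and set $H(w)=\hat H(w,0)$. Its gradient is $\rho$-Lipschitz, and $\|\nabla H(c)-\ip vcv\|\le\rho\|(c,0)-\hat c\|=e$.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
By \eqref{eq:comp}, only the lower bound needs proof. Set $\sigma=1$, fix $A>\beta+2$, and put $K=A\sqrt T$. Limits are taken as $d\to\infty$ with $A$ fixed.

\textit{Step 1: Auxiliary processes.} The \emph{reference process} uses the given quantizer with $y_t=(1-\alpha)\omega_t+z_t$. Let $\nu$ be the average of the laws of $\omega_0,\dots,\omega_{T-1}$ in this process. Apply Lemma~\ref{lem:graph} to $\nu$ on $\C\cup\{0\}$, with $\chi_0=4\chi$, to obtain the sets $S_v$.

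For a unit vector $v$ and a sign, the \emph{ideal process} uses
\[
y_t=(1-\alpha)\omega_t+\big(\alpha[\ip{v}{\omega_t}]_K\pm s/2\big)v+z_t .
\]
The added shift has norm at most $2K$. Draw $v$ uniformly, and let $\mathbf P$ be the joint law of $v$ and the ideal path $(y_0,\omega_1,\dots,y_{T-1},\omega_T)$. Let $\mathbf P^\circ$ be the law of $v$ and an independent reference path. The quantizer kernels are the same under both laws, so the chain rule gives
\begin{equation}\label{eq:k0}
\KL(\mathbf P\|\mathbf P^\circ)\le k_0:=2TK^2=2A^2T^2 .
\end{equation}

\textit{Step 2: The path stays in $S_v$.} Let $\mathcal E$ be the event that $\omega_t\notin S_v$ for some $t<T$. Then $\mathbf P^\circ(\mathcal E)\le T\exp(-d^{4\chi})$. By \eqref{eq:k0}, data processing, and $T\le d^\chi$,
\[
\mathbf P(\mathcal E)\le\frac{k_0+\ln2}{d^{4\chi}-\ln T}\to0 .
\]

\textit{Step 3: Errors along $v$ are negligible.} Let $e_t=\omega_{t+1}-y_t$. Define the Gaussian process $\bar y_t=(1-\alpha)\bar y_{t-1}+z_t$, with $\bar y_{-1}=0$. Its coordinates have variance at most $1/\alpha$. Since $B\ge\ln d$, we have $\rms{\bar y_t-\sat(\bar y_t)}\le1$ for large $d$.

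The map $\sat$ is nonexpansive. Under $\mathbf P$, it follows that
\[
\rms{y_{t+1}-\bar y_{t+1}}\le(1-\alpha)\big(\rms{y_t-\bar y_t}+\tau\sqrt d+1\big)+2K .
\]
Thus $\rms{y_t-\bar y_t}\le(\tau\sqrt d+1+2K)/\alpha$. Also $\|y_t-\sat(y_t)\|\le\|y_t-\sat(\bar y_t)\|$, and so
\[
\rms{e_t}\le2(\tau\sqrt d+1+2K)/\alpha .
\]

Let $\hat e_t=e_t/\|e_t\|$, with $0/0=0$. Under $\mathbf P^\circ$ this vector is independent of $v$, which implies $\E_{\mathbf P^\circ}\exp(d\ip{v}{\hat e_t}^2/4)\le\sqrt2$. The Donsker--Varadhan inequality and \eqref{eq:k0} then give $\E_{\mathbf P}\ip{v}{\hat e_t}^2\le4(k_0+1)/d$. By the Cauchy--Schwarz inequality, the total error $\Xi=\sum_{t<T}|\ip{v}{e_t}|$ satisfies
\[
\E_{\mathbf P}\,\Xi/\sqrt T=O\big(T^{3/2}\tau+T^2/\sqrt d\big)\to0 .
\]
Here we used $T\le\tau^{-1/2}$ and $\chi<\frac14$.

\textit{Step 4: The ideal process accumulates the data.} Put $Y_t=\sum_{j<t}(\pm s/2+\ip{v}{z_j})$. Whenever $|\ip{v}{\omega_t}|\le K$,
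\[
\ip{v}{\omega_{t+1}}=\ip{v}{\omega_t}\pm s/2+\ip{v}{z_t}+\ip{v}{e_t}.
\]
By Kolmogorov's inequality, $\max_{t\le T}|Y_t|\le K/2$ except with probability $4/(A-\beta)^2$. If this holds and $\Xi\le\sqrt T/A$, induction shows that, for all $t\le T$,
\[
|\ip{v}{\omega_t}-Y_t|\le\sqrt T/A,\qquad|\ip{v}{\omega_t}|\le K .
\]

By averaging over $v$, we can fix one $v$ that works for both signs. Write $S=\{c\in S_v:|\ip vc|\le K\}$ and $p=8/(A-\beta)^2+o(1)$. For either sign, with probability at least $1-p$,
\begin{equation}\label{eq:good}
\omega_0,\dots,\omega_{T-1}\in S,\qquad|\ip{v}{\omega_T}-Y_T|\le\sqrt T/A .
\end{equation}
For this fixed $v$, the law of $Y_T/\sqrt T$ is exactly $\mathcal N(\pm\beta/2,1)$.

\textit{Step 5: Admissible losses.} For large $d$ we have $2K\le\rho d$. The set $S$ then satisfies the hypothesis of Lemma~\ref{lem:ext} with $e=1/d$. Indeed, pairs at distance above $d$ are covered by $2K\le\rho d$, pairs at distance at most $1/d$ by $e$, and the rest by Lemma~\ref{lem:graph}. Take the resulting $H$ and define
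\[
F_\pm(w)=\frac{L+\mu}2\Big(\frac{\|w\|^2}2-H(w)\Big)\mp\frac{s}{2\eta}\ip vw .
\]
These losses are admissible and adjacent. On $S$, their update maps are within $1/d$ of the ideal ones.

Consider a hybrid process that uses the update of $F_\pm$ on $S$ and the ideal update elsewhere. Its relative entropy from the ideal process is at most $T/(2d^2)\to0$. It can be coupled to agree with the true process until the first exit from $S$. By Pinsker's inequality and \eqref{eq:good}, the laws of $\omega_T$ in the true and ideal processes are within $p+o(1)$ in total variation.

For $O=\{w:\ip vw>\epsilon\sqrt T/\beta\}$, we conclude that
\begin{align*}
\Pr\nolimits_{F_+}[\omega_T\in O]&\ge\Phi\big(\tfrac\beta2-\tfrac\epsilon\beta-\tfrac1A\big)-2p-o(1),\\
\Pr\nolimits_{F_-}[\omega_T\in O]&\le\Phi\big(-\tfrac\beta2-\tfrac\epsilon\beta+\tfrac1A\big)+2p+o(1).
\end{align*}
Letting $d\to\infty$ and then $A\to\infty$ completes the proof.

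\subsection{Proof of Proposition~\ref{prop:acc}}\label{app:acc}
Let $\bar\omega_t$ follow \eqref{eq:model} with the same noise and with $Q_t$ replaced by the identity. Put $c=1-\eta\mu$. Since $G(\omega^*)=\omega^*=\sat(\omega^*)$,
\begin{align*}
\E\|\bar\omega_{t+1}-\omega^*\|^2&\le c^2\,\E\|\bar\omega_t-\omega^*\|^2+\sigma^2d,\\
\rms{\omega_{t+1}-\bar\omega_{t+1}}&\le c\rms{\omega_t-\bar\omega_t}+\tau\sigma\sqrt d .
\end{align*}
Iterate both inequalities and use $1-c^2\ge\eta\mu$.

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Set $\sigma=1$, so that $\Delta=\tau$. Write $Q(y)$ for the output of Algorithm~\ref{alg} on $\sat(y)$, and apply $g$ coordinate-wise.

\textit{Step 1: Rate and rounding error.} Each output coordinate lies in the same closed cell as the saturated input, so the error bound holds. A codeword is specified by $d$ coarse grid points, the set of marks, and at most $\theta d$ offsets with $M$ values each. This proves \eqref{eq:R}.

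Let $y=x+z$ with $z\sim\mathcal N(0,I)$ and $x$ arbitrary. The normal density $\phi$ is unimodal, so $\tau\sum_j\phi(u+j\tau)\le1+\tau$ for all $u$. Each coordinate therefore lies on a ramp with probability at most $\theta_1(1+\tau)$. Consequently,
\begin{equation}\label{eq:gp}
\E\,g'(y_i)^2\le(1+\tau)/\theta_1 .
\end{equation}
We have $\theta-\theta_1(1+\tau)\ge(\theta-\rho^2)/4$, so Hoeffding's inequality bounds the probability that a mark is discarded. It follows that
\begin{equation}\label{eq:pert}
\E\|Q(y)-g(y)\|\le\pi_0:=\frac{\tau\sqrt d}2\Big(\frac1M+e^{-d(\theta-\rho^2)^2/8}\Big).
\end{equation}

\textit{Step 2: Gradient decay.} Fix an event $O$ and an admissible $F$ with update map $G$. Define
\[
u_0(x)=\Pr[Q(x+z)\in O],\quad u_{k+1}(x)=\E\,u_k\big(G(g(x+z))\big).
\]
Each $u_k$ is a Gaussian smoothing of a bounded function, so it has bounded derivatives of all orders. Put $\ell_k=\sup\|\nabla u_k\|$ and $n_k=\sup\|\nabla^2u_k\|_{\mathrm F}$. We claim that
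\begin{equation}\label{eq:decay}
\ell_k\le\lambda^k,\qquad n_k\le\lambda^{k-1}/\theta_1 .
\end{equation}
Gaussian integration by parts and the Cauchy--Schwarz inequality give $\ell_0,n_0\le1$, which settles $k=0$.

The function $\psi(y)=u_k(G(g(y)))$ is $(\ell_k/\theta_1)$-Lipschitz, and $\nabla^2u_{k+1}(x)=\E[\nabla\psi(x+z)z^{\top}]$. Bessel's inequality, applied to each row, gives
\begin{equation}\label{eq:n}
n_{k+1}\le\ell_k/\theta_1 .
\end{equation}

To bound $\ell_{k+1}$, fix a unit vector $\xi$ and put $f(y)=(\nabla u_k)(G(g(y)))$, so that $\|f\|\le\ell_k$. Take difference quotients of $\psi$ in the direction $\xi$. By \eqref{eq:G}, the $\rho$-Lipschitz property of $\nabla H$, and dominated convergence,
\begin{multline}\label{eq:split}
\ip{\nabla u_{k+1}(x)}{\xi}\le(1-\alpha)\,\E\ip{f(y)}{g'(y)\circ\xi}\\
+\alpha\rho\,\ell_k\,\E\|g'(y)\circ\xi\| .
\end{multline}
By \eqref{eq:gp}, the last expectation is at most $(1+\tau/2)/\sqrt{\theta_1}$.

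For the first expectation, write $g=\sat+\varphi$, where $|\varphi|\le\tau/2$. Since $0\le\sat'\le1$, the part coming from $\sat$ is at most $\ell_k$. For the other part, integration by parts in $y_i$ gives
\[
\E[\varphi'(y_i)f_i(y)]=\E\big[\varphi(y_i)\big(z_if_i(y)-\partial_if_i(y)\big)\big].
\]
We have $\E\sum_i|\xi_iz_if_i|\le\ell_k$. The map $y\mapsto G(g(y))$ is $(1/\theta_1)$-Lipschitz, so $|\partial_if_i|$ is at most $1/\theta_1$ times the norm of the $i$-th row of $\nabla^2u_k$ at $G(g(y))$. Hence $\sum_i|\xi_i\,\partial_if_i|\le n_k/\theta_1$. Substituting into \eqref{eq:split},
\[
\ell_{k+1}\le\lambda_0(1+\tau/2)\,\ell_k+\tau n_k/(2\theta_1).
\]
If \eqref{eq:decay} holds for $k$, then $\lambda\ge\frac12$ and the bound on $\tau$ give
\[
\ell_{k+1}\le\big(\lambda_0+\tfrac{3\tau}{2\theta_1^2}\big)\lambda^k\le\lambda^{k+1}.
\]
Together with \eqref{eq:n}, this proves \eqref{eq:decay}.

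\textit{Step 3: Hybrid argument.} Let $F'$ be adjacent to $F$. If $t_0\ge T$, then \eqref{eq:ach} follows from \eqref{eq:comp}, so assume $t_0<T$. Consider three runs. Run 1 uses $F$ throughout, and run 3 uses $F'$ throughout. Run 2 uses $F'$ in rounds $t<T-t_0$ and $F$ afterwards.

In any run, let $x_t=y_t-z_t$, so that $\Pr[\omega_T\in O]=\E\,u_0(x_{T-1})$. Let $s_t=s$ if round $t$ uses $F'$, and $s_t=0$ otherwise. For $1\le t<T$, the definition of $u_k$, \eqref{eq:decay}, and \eqref{eq:pert} give
\begin{align*}
&\big|\E\,u_{T-1-t}(x_t)-\E\,u_{T-t}(x_{t-1})\big|\\
&\qquad\le\lambda^{T-1-t}\,\E\|x_t-G(g(y_{t-1}))\|\le\lambda^{T-1-t}(\pi_0+s_t).
\end{align*}
Also $|u_{T-1}(x_0)-u_{T-1}(G(0))|\le\lambda^{T-1}s_0$. Telescoping in runs 1 and 2 shows that their probabilities of $O$ differ by at most
\[
(2\pi_0+\lambda^{t_0}s)/(1-\lambda).
\]
Runs 2 and 3 differ only in the last $t_0$ rounds. By Gaussian composition, the probability of $O$ in run 2 is at most $e^\epsilon$ times that in run 3, plus $\dG(\epsilon;s\sqrt{t_0})$. Combining the two estimates proves \eqref{eq:ach}.

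\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
For the first part, choose $\beta$ with $\dG(\epsilon;\beta)>\delta$ and set $T=\lceil\beta^2\sigma^2/s^2\rceil$. Then $s\ge\beta\sigma/\sqrt T$, and $\delta_T(\epsilon)$ is nondecreasing in $s$. Theorem~\ref{thm:conv} applies for all large $d$ and gives the claim.

For the second part, choose $\theta\in(\rho^2,\min\{1,2r\})$ and $M=\lceil\sqrt d\,\rceil$. Choose $\tau\in[1/(2\ln d),1/\ln d]$ with $B/(\tau\sigma)$ an integer. Then \eqref{eq:R} gives $R\le(\theta/2+o(1))\log_2d$. With $t_0=0$ and $s/\sigma=(1-\lambda)\delta/2$, the right-hand side of \eqref{eq:ach} is $\delta/2+o(1)$, uniformly in $T$.

\end{document}
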